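# LSH Forest without Pivots: How Many Points Can Be Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, *LSH Forest* [BCG05] is no better than ordinary LSH. Andoni, Razenshteyn and Shekel Nosatzki [ARS17] lowered its exponent for the Hamming space from $1/c$ to about $0.72/c$ by storing specially chosen *pivots* in the nodes. We ask how many points of a dataset need this help, and show that they always form a polynomially small fraction.

Suppose we give up on the queries near $n^{1-\varepsilon}$ of the $n$ data points. Then the exponent of the forest with no pivots is $\frac1c\bigl(\varepsilon+\frac{1-\varepsilon}{\ln 4}\bigr)$ for Bit Sampling and $\frac{1+\sqrt\varepsilon}{2c^2}$ for Spherical LSH in the Euclidean space, up to lower-order terms in $c$. Both curves are tight, and no data-independent partitions improve on the second. That curve runs from the optimal exponent of LSH at $\varepsilon=1$ to the leading term of the optimal exponent of data-dependent hashing at $\varepsilon=0$.

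In particular, if the query and the data come from the same *arbitrary* distribution, the essentially quadratic speed-up of data-dependent hashing is available with no data-dependent hash functions or pivots.

## 1 Introduction

**Near neighbor search.** The $(c,r)$-approximate near neighbor problem (ANN) asks us to preprocess an $n$-point set $P$ so that, for a query $q$ within distance $r$ of $P$, we can find a data point within distance $cr$ of $q$. Locality-Sensitive Hashing (LSH) solves it using about $n^\rho$ random partitions of the space. The best exponent is $\rho=1/c$ for the Hamming space [IM98] and $\rho=1/c^2+o(1)$ for the Euclidean space [AI06], with matching lower bounds in [OWZ14]. Partitions that depend on $P$ achieve $\frac1{2c-1}$ and $\frac1{2c^2-1}$ instead [AINR14, AR15], and these too are optimal in their model [MNP07, AR16].

**LSH Forest: with and without pivots.** LSH Forest [BCG05] applies random partitions one after another until every data point is alone, and repeats this to get many trees. It works well in practice, but its worst-case exponent is no better than that of LSH. In the hard example, the near neighbor sits at the center of a cloud of far points, which the partitions shave off very slowly. The remedy of [ARS17] is to keep in each node a few pivots close to its mean. For the Hamming space this gives $\rho\approx\frac1{c\ln4}$.

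The hard example has one hard point. It thus leaves open a question that, to our knowledge, has not been studied: *how many points of one dataset can be hard at the same time?*

### 1.1 Our results

We analyze the forest with no stored pivots. A query walks down each tree and tests one uniformly random point from every node it passes. If the near neighbor is the only point within distance $cr$, testing the leaf alone is enough, and we get exactly the unmodified algorithm described in [ARS17].

Call a data point *$\rho$-bad* if some query within distance $r$ of it succeeds in one tree with probability less than $n^{-\rho}$. With $O(n^\rho)$ trees, each query near any other point is answered with probability $0.9$.

**Theorem 1.1 (Informal).** *Fix $0<\varepsilon\le1$ and let $c$ be large. Let $\rho(\varepsilon)$ be the infimum of the $\rho$ for which every large dataset has fewer than $n^{1-\varepsilon}$ points that are $\rho$-bad.*

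- *For Bit Sampling in the Hamming space,*
$$\rho(\varepsilon)=\frac1c\left(\varepsilon+\frac{1-\varepsilon}{\ln4}\right)+O\!\left(\frac1{c^2}\right).$$
- *For Spherical LSH in the Euclidean space,*
$$\rho(\varepsilon)=\frac{1+\sqrt\varepsilon}{2c^2}\pm O_\varepsilon\!\left(\frac1{c^3}\right).$$
*Here the lower bound holds for all data-independent trees of depth $n^{o(1)}$.*

**Discussion of the bounds.** The upper bounds assume nothing about the dataset. They also apply when the data and the query are independent samples from any one distribution: the same exponents then hold with failure probability $O(n^{-\varepsilon})$. This is the usual situation when queries are held out from the data.

The gain of $\ln4$ is not tied to the Hamming space or to means. We prove it for every LSH family that separates far pairs $c$ times as often as near pairs. Examples are min-hash for the Jaccard distance [Bro97] and random hyperplanes for the angular distance [Cha02].

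Our bounds are tight only in the leading term. For small $\varepsilon$, they beat $1/c$ when $c>4.6$ and $1/c^2$ when $c>3$. They do not improve the worst-case exponent of [AR15]. The lower bounds concern the query rule above, and in general use queries with many valid answers.

**Discussion of the analysis.** The analysis of [ARS17] follows one query down the tree. We follow all the supposedly bad queries together, and show that they cannot all stay at the center of the node containing them. The Euclidean lower bound rests on an inequality comparing the effect of two different amounts of Gaussian noise on the same set.

### 1.2 Related work

The closest work is [ARS17]. Our condition (3.1) generalizes theirs, and testing random points of a node is their device for handling multiple valid answers. Andoni and Beaglehole [AB22] optimize the splitting coordinate in each node, with a worst-case exponent of about $1/c$. Christiani, Pagh and Thorup [CPT18] query a forest as efficiently as the best-tuned LSH, measured by expected numbers of collisions.

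Better bounds for data-independent partitions are known for structured data [DS13]. In particular, Mou and Wang [MW16] obtain an exponent near $\frac1{2c^2}$ when the doubling dimension is $o(\log n)$ or almost all distances are $\omega(r)$. Without such assumptions, we know of no earlier bound below $1/c$ or $1/c^2$ for a forest with no pivots, even for most points.

That Shannon entropy governs the typical depth of a trie is classical [Pit85], and Panigrahy [Pan06] used entropy to analyze hashing for ANN.

## 2 Preliminaries

Datasets may contain repeated points. Partitions have countably many measurable parts, and $\mathcal R(x)$ is the part of $\mathcal R$ containing $x$. Relative to a query $q$, a point is *valid* if it is within distance $cr$ of $q$, and *far* otherwise. A *near pair* is a pair at distance at most $r$.

**Definition 2.1 ([IM98]).** A random partition $\mathcal R$ is *$(r,cr,p_1,p_2)$-sensitive* if $\Pr[\mathcal R(x)=\mathcal R(y)]$ is at least $p_1$ for near pairs and at most $p_2$ for pairs at distance more than $cr$.

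**Definition 2.2.** A *tree* of depth $D$ is a random sequence of partitions $\mathcal R_1,\dots,\mathcal R_D$ whose law does not depend on $P$, except through $n$. Its *nodes* at depth $t$ are the parts of the common refinement of $\mathcal R_1,\dots,\mathcal R_t$. We write $S_v$ for the data points in a node $v$, and $S_t(q)$ for those in the depth-$t$ node containing $q$.

**Definition 2.3.** *Bit Sampling* [IM98] splits $\{0,1\}^d$ by a uniformly random coordinate. *Spherical LSH* with threshold $T$ [AINR14, AR15] draws standard Gaussian vectors $g_1,g_2,\dots$ and assigns a unit vector $x$ to the first $j$ with $\langle g_j,x\rangle\ge T$.

For Bit Sampling, $p_1=1-r/d$ and $p_2=1-cr/d$. Repeated coordinates create no new nodes, so we take its tree to be the trie on a random permutation of the coordinates. Upper bounds proved for independent coordinates apply to this trie.

For Spherical LSH, the collision probability is the probability that a cap contains both points, divided by the probability that it contains at least one. It is independent of the dimension and strictly decreasing in the angle.

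## 3 Generic LSH Forest without pivots

The forest consists of independent trees, each queried by Algorithm 1. If the points are stored in the order of the leaves, every $S_v$ is an interval, so sampling from it takes constant time.

**Algorithm 1** Querying a tree

```
function QueryTree(q)
    for t = 0, 1, ..., D do
        if S_t(q) is empty then return ⊥
        draw x uniformly from S_t(q)
        if x is within distance cr of q then return x
    return ⊥
```

We need the following property of a single partition.

**Definition 3.1.** Let $0<\theta\le\sigma$ and $0<\delta<1$. Consider a finite dataset $S$ and a nonempty finite list $B$ of near pairs $(p,q)$ with $p\in S$. For a part $U$, let $a_U$ be the fraction of pairs of $B$ with both points in $U$, and let $\xi_U=|S\cap U|/|S|$. A random partition $\mathcal R$ is *$(\theta,\sigma,\delta)$-splitting* if

$$\mathrm E_{\mathcal R}\Bigl[\sum_{U\in\mathcal R:\ a_U>0}a_U^{1+\theta}\,\xi_U^{-\sigma}\Bigr]\ge1\tag{3.1}$$

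for all such $S$ and $B$ that satisfy $\Pr_{(p,q)\in B,\ x\in S}[x\text{ is valid for }q]\le\delta$.

For $|B|=1$, (3.1) is the condition of [ARS17, Lemma 3.1].

In the rest of this section, $\theta,\sigma,\delta$ are constants. The tree consists of independent copies of a $(\theta,\sigma,\delta)$-splitting, $(r,cr,p_1,p_2)$-sensitive partition, and its depth satisfies $p_2^D\le(2n+2)^{-1-\sigma}$. A pair $(p,q)$ is *caught* if, for some $t\le D$, the set $S_t(q)$ contains $p$ and at least a $\delta/2$ fraction of it is valid.

**Lemma 3.1.** *Let $B$ be a nonempty list of near pairs $(p,q)$ with $p\in P$. Suppose that the $p$'s are distinct entries of $P$, or that the $q$'s are. Then a uniformly random pair of $B$ is caught with probability at least $\frac\delta4|B|^\theta n^{-\sigma}$.*

*Proof.* Let $B_v$ consist of the pairs with both points in the node $v$. Discard the nodes with $B_v=\emptyset$, and for the others put
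$$\Phi(v)=|B_v|^{1+\theta}|S_v|^{-\sigma}.$$
Distinctness gives $|B_v|\le|S_v|$. Since $\theta\le\sigma$, it follows that $\Phi(v)\le|B_v|$.

Reveal the tree level by level. *Stop* at $v$ if the valid fraction of $S_v$, averaged over $B_v$, exceeds $\delta$. Otherwise replace $v$ by its children. By (3.1), a replacement does not decrease the expected sum of $\Phi$. So after $D$ levels, the current nodes hold at least $|B|^{1+\theta}n^{-\sigma}$ pairs in expectation.

In a stopped node, at least a $\delta/2$ fraction of the pairs are caught. Every other current node has depth $D$. A pair in such a node is caught unless $S_D(q)$ contains a far point, which has probability at most $np_2^D\le n^{-\sigma}/2$. Therefore
$$\frac2\delta\,\mathrm E[\text{number of caught pairs}]\ge|B|^{1+\theta}n^{-\sigma}-\tfrac12|B|n^{-\sigma}\ge\tfrac12|B|^{1+\theta}n^{-\sigma}.\qquad\square$$

**Lemma 3.2.** *Fix $0<\varepsilon\le1$ and $\rho>\sigma-(1-\varepsilon)\theta$. For all large $n$:*

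*(a) Every $n$-point dataset has fewer than $n^{1-\varepsilon}$ points that are $\rho$-bad.*

*(b) Let the data points and $q$ be i.i.d. from any distribution, and use $\lceil n^\rho\ln n\rceil$ trees. The probability that $q$ is within distance $r$ of $P$ and no valid point is found is at most $n^{-\varepsilon}+1/n$.*

*(c) Suppose that $p_1=\Omega(1)$ and $p_2\le p_1^{1+\Omega(1)}$, and consider only queries with exactly one valid point. Then (a) also holds for the algorithm that descends until one point is left and tests only that point.*

*Proof.* (a) Otherwise, pair each bad point with a query witnessing this. By Lemma 3.1, some pair is caught with probability $\Omega(n^{(1-\varepsilon)\theta-\sigma})$. A caught query succeeds with probability at least $\delta/2$. For large $n$ the product exceeds $n^{-\rho}$, a contradiction.

(b) Consider all $n+1$ samples. Call one of them *exceptional* if it is within distance $r$ of another and, as a query to the other $n$, succeeds in one tree with probability less than $n^{-\rho}$. Pair each exceptional sample $q$ with such a neighbor $p$. Apply Lemma 3.1 to the $n+1$ points, which our choice of $D$ permits.

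The node catching a pair holds at least two valid points, $p$ and $q$. Deleting $q$ thus leaves a valid fraction of at least $\delta/4$. As in (a), fewer than $n^{1-\varepsilon}$ samples are exceptional. By symmetry, the query is exceptional with probability at most $n^{-\varepsilon}$. Any other query within distance $r$ of $P$ fails in all the trees with probability at most $1/n$.

(c) When a pair is first caught, its node has at most $2/\delta$ points. Let $t$ be least with $(p_2/p_1)^t\le\delta/4$. After $t$ more levels, $p$ is the only point in the node of $q$ with probability at least $p_1^t-\frac2\delta p_2^t\ge p_1^t/2=\Omega(1)$. Now argue as in (a), with depth $D+t$. $\square$

## 4 LSH Forest and the Bit Sampling LSH

The analysis in this section uses only collision probabilities, so we state the result for any metric space.

**Theorem 4.1.** *Fix $C>2$ and $0<\varepsilon\le1$. Let $\mathcal R$ be $(r,cr,p_1,p_2)$-sensitive with $1-p_2\ge C(1-p_1)>0$. Then conclusions (a)–(c) of Lemma 3.2 hold for the forest built from $\mathcal R$ and every*
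$$\rho>\frac{1+\varepsilon(\ln4-1)}{1+(C-2)\ln4}.$$

For Bit Sampling we take $C=c$. One tree then occupies $O(n+d)$ words and is queried in time $O(d^2)$.

### 4.1 Intuition

Suppose a coordinate cuts off a fraction $w$ of a node. For a point at the center, with $w$ small, this coordinate contributes $w$ to the average distance and lowers $\ln|S_v|$ by about $w$. This gives the exponent $1/c$.

For a *random* point of the node, the coordinate contributes $2w(1-w)$ to the distance. It lowers $\ln|S_v|$ by the binary entropy of $w$, which is at least $\ln4$ times as much.

The points in $B_v$ need not look like random points of $S_v$. But when they do not, the partition increases their share of the node. That share starts at $n^{-\varepsilon}$ and cannot exceed $1$, which limits how much they can deviate.

### 4.2 Analysis

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both in nats.

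**Lemma 4.1.** *Any two finitely supported probability vectors $a,\xi$ satisfy*
$$\mathrm{KL}(a\|\xi)+\frac{H(a)}{\ln4}\ge1-\sum_ja_j\xi_j.$$

The case $a=\xi$ is known; see [HT01]. We prove the lemma in Appendix A.

**Lemma 4.2.** *Let $\mathcal R$ be as in Theorem 4.1, and let $\delta>0$ be such that $C'=(1-\delta)C>2$. Then $\mathcal R$ is $(\theta,\sigma,\delta)$-splitting for*
$$\sigma=\frac{\ln4}{1+(C'-2)\ln4},\qquad\theta=\Bigl(1-\frac1{\ln4}\Bigr)\sigma.$$

*Proof.* Fix the partition. Let $s=\sum_Ua_U\le1$ and $\hat a=a/s$. Using $e^y\ge1+y$, and then $s\ln s\ge s-1$ and Lemma 4.1, we get
$$\begin{aligned}
\sum_Ua_U^{1+\theta}\xi_U^{-\sigma}&\ge\sum_Ua_U(1+\theta\ln a_U-\sigma\ln\xi_U)\\
&=s+\theta s\ln s+\sigma s\Bigl(\mathrm{KL}(\hat a\|\xi)+\frac{H(\hat a)}{\ln4}\Bigr)\\
&\ge1-(1+\theta+\sigma)(1-s)+\sigma\Bigl(1-\sum_Ua_U\xi_U\Bigr).
\end{aligned}$$
The final bound also holds when $s=0$.

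We have $\mathrm E[1-s]\le1-p_1$. The sum $\sum_Ua_U\xi_U$ is at most the probability that the query of a random pair collides with a random point of $S$. Hence
$$\mathrm E\Bigl[1-\sum_Ua_U\xi_U\Bigr]\ge(1-\delta)(1-p_2)\ge C'(1-p_1).$$
Our parameters satisfy $\sigma C'=1+\theta+\sigma$, and (3.1) follows. $\square$

*Proof of Theorem 4.1.* In Lemma 4.2,
$$\sigma-(1-\varepsilon)\theta=\frac{1+\varepsilon(\ln4-1)}{1+(C'-2)\ln4},$$
which is less than $\rho$ for small $\delta$. Apply Lemma 3.2. For part (c), note that $C>2$ gives $p_1>1/2$ and $p_2\le p_1^2$. $\square$

## 5 LSH Forest and the Spherical LSH

**Theorem 5.1.** *Fix $c>1$ and $0<\varepsilon\le1$, and put $W=(2c-1)^2$. For every*
$$\rho>\frac{2W+2\sqrt{2W-1+\varepsilon(W-1)^2}}{(W-1)^2}=\frac{1+\sqrt\varepsilon}{2c^2}+O\!\left(\frac1{c^3}\right)$$
*there is a tree of depth $O(\log n)$ for the Euclidean space $\mathbb R^d$ that satisfies conclusions (a)–(c) of Lemma 3.2. In expectation, it occupies $(n+d)\log^{O(1)}n$ words and is queried in time $d\log^{O(1)}n$.*

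### 5.1 Construction

Each tree first maps $\mathbb R^d$ to the unit sphere by random Fourier features [RR07], as in [Chr17]:
$$F(x)=K^{-1/2}\bigl(\cos\langle h_i,x\rangle,\ \sin\langle h_i,x\rangle\bigr)_{i\le K}.$$
Here $K=O(\log n)$, and the $h_i\sim N(0,2\kappa r^{-2}I)$ are independent. The inner product $\langle F(x),F(y)\rangle$ is an average of $K$ independent bounded terms with mean $\exp(-\kappa\|x-y\|^2/r^2)$.

The tree then applies independent copies of Spherical LSH, drawing the vectors $g_j$ as needed. Both $\kappa$ and $T$ are constants, so one hash evaluation inspects $O(1)$ vectors in expectation.

### 5.2 Analysis

Fix angles $0<\phi<\psi<\pi/2$. On the unit sphere, let near pairs be those at angle at most $2\phi$, and valid points those at angle at most $\phi+\psi$ from the query. Take $S$, $B$ and $\theta\le\sigma$ as in Definition 3.1, with valid fraction at most $\delta$.

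For a pair $(p,q)$, write $m=(p+q)/\|p+q\|$. Then $\langle m,p\rangle=\langle m,q\rangle\ge\cos\phi$, while $\langle m,x\rangle\le\cos\psi$ whenever $x$ is far from $q$. For parameters $R,\lambda>0$, define
$$Z_1(z)=\mathrm E_{B}\,e^{R\langle m,z\rangle-R^2/2},\qquad Z_2(z)=\mathrm E_{x\in S}\,e^{\lambda\langle x,z\rangle-\lambda^2/2},$$
and let $Y=\theta\ln Z_1-\sigma\ln Z_2$. Under the *planted law* $Q$, we draw a uniform pair from $B$ and then $z\sim N(Rm,I)$.

The next lemma is a Gaussian interpolation in the spirit of [Kah85], carried out along the stochastic localization process [Eld13].

**Lemma 5.1.** *We have*
$$\mathrm E_QY\ge-(\sigma-\sqrt{\sigma\theta})\,R\lambda\,\bigl(\cos\psi+\delta e^{2\lambda R+2\lambda^2}\bigr).$$

*Proof.* Let $z_t=tRm+\omega_t$ for $t\in[0,1]$, where $m$ comes from the planted pair and $\omega$ is a standard Brownian motion. Let $\bar m_t$ be the mean of the vectors $m'$ of all pairs, with weights proportional to $e^{R\langle m',z_t\rangle}$. Let $\bar x_t$ be the mean of $S$ with weights proportional to $e^{\lambda\langle x,z_t\rangle}$. By Bayes' rule, $\bar m_t=\mathrm E[m\mid z_t]$.

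Itô's formula gives
$$d\ln\mathrm E_{x\in S}\,e^{\lambda\langle x,z_t\rangle-t\lambda^2/2}=\lambda\langle\bar x_t,dz_t\rangle-\tfrac12\lambda^2\|\bar x_t\|^2dt,$$
and likewise for $B$, with $R$ and $\bar m_t$. Taking expectations and completing a square,
$$\begin{aligned}
\mathrm E_QY&=\int_0^1\mathrm E\Bigl[\tfrac\theta2R^2\|\bar m_t\|^2+\tfrac\sigma2\lambda^2\|\bar x_t\|^2-\sigma R\lambda\langle\bar m_t,\bar x_t\rangle\Bigr]dt\\
&\ge-(\sigma-\sqrt{\sigma\theta})R\lambda\int_0^1\mathrm E\langle m,\bar x_t\rangle\,dt.
\end{aligned}$$

The product $\langle m,\bar x_t\rangle$ is at most $\cos\psi$ plus the total weight of the valid points. By Jensen's inequality, the weight of $x$ is at most $e^{\lambda\langle x-\bar x_0,z_t\rangle}/|S|$. Given the pair, this has expectation at most $e^{2\lambda R+2\lambda^2}/|S|$. Sum over the valid $x$ and average over the pair. $\square$

**Lemma 5.2.** *Put $\ell=\cos\phi-(1-\sqrt{\theta/\sigma})\cos\psi$, which is positive. If*
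$$\sigma\ell^2>\theta+\sin^2\phi,\tag{5.1}$$
*then Spherical LSH is $(\theta,\sigma,\delta)$-splitting for some $T$ and $\delta$ that depend only on $\phi,\psi,\theta,\sigma$.*

*Proof.* Set
$$R=T/\cos\phi+\sqrt T,\qquad\lambda=\ell R,\qquad\delta=e^{-2\lambda R-2\lambda^2}/R.$$
Asymptotic notation refers to $T\to\infty$, and is uniform in $S$, $B$ and the dimension.

*Reduction to one cap.* Let $a(z)$ and $\xi(z)$ be the fractions of $B$ and $S$ inside the cap $\{x:\langle z,x\rangle\ge T\}$. A Gaussian cap contains a fixed point with probability $\beta\le e^{-T^2/2}$.

The $j$-th part $U$ has $\xi_U\le\xi(g_j)$. If $j-1\le\frac1{4\beta}$, a pair avoids all earlier caps with probability at least $1/2$, so $\mathrm E[a_U\mid g_j]\ge a(g_j)/2$. By Jensen's inequality, the left side of (3.1) is at least
$$\Omega(e^{T^2/2})\cdot\mathrm E_{z\sim N(0,I)}\bigl[a(z)^{1+\theta}\xi(z)^{-\sigma}\bigr],\tag{5.2}$$
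where the integrand is $0$ if $a(z)=0$.

*Change of measure.* The density of $Q$ with respect to an independent pair and standard Gaussian $z$ is $L=e^{R\langle m,z\rangle-R^2/2}$. Put $L_0=e^{R^2/2+R^{3/2}}$. Let $E$ be the event that the planted pair lies in the cap and $L\le L_0$. Our choice of $R$ gives $Q(E)=1-o(1)$. By Markov's inequality, the event $G=E\cap\{Q(E\mid z)\ge1/2\}$ also has probability $1-o(1)$.

Bayes' rule gives $Q(E\mid z)\le a(z)L_0/Z_1(z)$, so $a\ge Z_1/(2L_0)$ on $G$. Markov's inequality gives $\xi\le e^{\lambda^2/2-\lambda T}Z_2$ everywhere. The expectation in (5.2) is therefore at least
$$\mathrm E_Q\bigl[1_GL^{-1}a^\theta\xi^{-\sigma}\bigr]\ge2^{-\theta}L_0^{-1-\theta}\,e^{\sigma(\lambda T-\lambda^2/2)}\,\mathrm E_Q[1_Ge^Y].\tag{5.3}$$

*Removing the indicator.* The function $\ln Z_2$ is $\lambda$-Lipschitz in $z$. Given the pair, its mean lies between $-\lambda R-\lambda^2/2$ and $\lambda R$, by Jensen's inequality. The same holds for $\ln Z_1$ with $R$ in place of $\lambda$. The Gaussian Poincaré inequality now gives $\mathrm E_QY^2=O(R^4)$, so $\mathrm E_Q[1_GY]=\mathrm E_QY\pm o(R^2)$ by Cauchy–Schwarz. Jensen's inequality on $G$ and Lemma 5.1 yield
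$$\ln\mathrm E_Q[1_Ge^Y]\ge-(\sigma-\sqrt{\sigma\theta})\,\ell R^2\cos\psi-o(R^2).\tag{5.4}$$

Combine (5.2)–(5.4), using $T=R\cos\phi-o(R)$. The logarithm of the left side of (3.1), divided by $R^2/2$, is at least
$$\cos^2\phi-1-\theta+\sigma(2\ell\cos\phi-\ell^2)-2(\sigma-\sqrt{\sigma\theta})\ell\cos\psi-o(1).$$
This equals $\sigma\ell^2-\theta-\sin^2\phi-o(1)$, which is positive for large $T$. $\square$

*Proof of Theorem 5.1.* Take
$$\theta=\bigl(2W-1+\varepsilon(W-1)^2\bigr)^{-1/2},\qquad\sigma_0=\frac{(1+W\theta)^2}{(W-1)^2\theta}>\theta.$$
Then $\sigma_0-(1-\varepsilon)\theta$ is exactly the bound in the theorem. Choose $\sigma>\sigma_0$ with $\sigma-(1-\varepsilon)\theta<\rho$. By continuity, some $1<W'<W$ satisfies $\sqrt{\sigma\theta}\,(W'-1)>1+W'\theta$.

For $\psi=\sqrt{W'}\phi$, Taylor expansion gives
$$\sigma\ell^2-\theta-\sin^2\phi=\bigl(\sqrt{\sigma\theta}\,(W'-1)-1-W'\theta\bigr)\phi^2+O(\phi^4).$$
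So (5.1) holds for small $\phi$. Also, as $\phi\to0$,
$$\frac{\ln\cos(\phi+\psi)}{\ln\cos2\phi}\to\frac{(1+\sqrt{W'})^2}{4}<c^2.$$
Hence we can fix $\phi$ and $\kappa$ such that, in addition, $e^{-\kappa}>\cos2\phi$ and $e^{-\kappa c^2}<\cos(\phi+\psi)$.

The proof of Lemma 3.2 fixes $O(n)$ data points and queries before the tree is drawn. By Hoeffding's inequality, with probability at least $1/2$ the map $F$ sends all near pairs among them to angle at most $2\phi$, and all pairs at distance more than $cr$ to angle more than $\phi+\psi$. Condition on such an $F$ and apply Lemma 5.2. That proof then goes through with a further factor of $2$. $\square$

## 6 Lower bounds

**Theorem 6.1.** *Fix $c>1$, $1/c\le\varepsilon\le1$ and $\rho<\frac1c\bigl(\varepsilon+\frac{1-\varepsilon}{\ln4}\bigr)$. For all large $n$ there are $r,d=O(\log n)$ and an $n$-point dataset in $\{0,1\}^d$ with at least $n^{1-\varepsilon}$ points that are $\rho$-bad for Bit Sampling.*

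**Theorem 6.2.** *Fix $c>1$ and $0<\varepsilon\le1$. Let $w=\sqrt{\max\{0,\varepsilon-2/c\}}$ and fix $\rho<\frac{1+w}{2c^2}$. For all large $n$ there is $d=O(\log n)$ such that every tree of depth $n^{o(1)}$ on the Euclidean space $\mathbb R^d$ has an $n$-point dataset with at least $n^{1-\varepsilon}$ points that are $\rho$-bad.*

Both proofs use a random dataset. It has $k=2\lceil n^{1-\varepsilon}\rceil$ *inner* points $p_i$, each with a query $q_i$, and $n-k\ge n/2$ *outer* points. Call it *proper* if every $(p_i,q_i)$ is a near pair and every outer point is far from every query. It will be proper with probability at least $1/2$.

It suffices to find $\rho_0>\rho$ such that, at each depth $t$, the expected valid fraction of $S_t(q_1)$ is $O(n^{-\rho_0})$, with improper datasets counted as $0$. Indeed, summing over the depths and using symmetry, some proper dataset then has average success probability $n^{-\rho_0+o(1)}$ over the $q_i$. By Markov's inequality, at least half of its inner points are $\rho$-bad.

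Consider a node containing $q_1$. Let $I$ indicate that it contains $p_1$. Suppose it contains $N$ other inner points and $M$ outer points, where $N\sim\mathrm{Bin}(k-1,b)$ and $M\sim\mathrm{Bin}(n-k,\xi)$ are independent. The fraction of inner points is at most $\frac I{1+M}+\min\{1,\frac N{1+M}\}$. Since $\mathrm E\frac1{1+M}\le\frac2{n\xi}$, its expectation is at most
$$I\cdot\min\Bigl\{1,\frac2{n\xi}\Bigr\}+\min\Bigl\{1,\ kb,\ \frac{2kb}{n\xi}\Bigr\}.\tag{6.1}$$

### 6.1 The Bit Sampling LSH

*Proof of Theorem 6.1.* Let $\rho_0=\frac1c\bigl(\varepsilon+\frac{1-\varepsilon}{\ln4}\bigr)\le\varepsilon$, and let $\beta>0$ be a small constant. Use three blocks of coordinates, of sizes
$$r,\qquad d_1=\Bigl\lfloor\frac{(1-\varepsilon)r}{2^{\rho_0}-1}\Bigr\rfloor,\qquad d_2=\Bigl\lfloor\frac r{(1-\beta)^{-\rho_0/\varepsilon}-1}\Bigr\rfloor.$$
All data points are zero on the first block and uniformly random on the second. On the third, inner points are zero and outer points have independent Bernoulli($\beta$) bits. The query $q_i$ is $p_i$ with the first block flipped.

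As $r\to\infty$ and $\beta\to0$, the expected distance from a query to an outer point, divided by $r$, tends to
$$1+\frac{1-\varepsilon}{2(2^{\rho_0}-1)}+\frac\varepsilon{\rho_0}\ge c+\frac34.$$
Here we used $\frac1{e^y-1}\ge\frac1y-\frac12$. By the Chernoff bound, the dataset is proper with high probability when $r$ is a large multiple of $\log n$.

Consider the first $t$ coordinates of the permutation. If one is in the first block, $S_t(q_1)$ is empty. Otherwise, let $t_1$ of them be in the second block and $t_2$ in the third. Then $b=2^{-t_1}$ and $\xi=b(1-\beta)^{t_2}$, and (6.1) is at most
$$\Bigl(\frac2{n\xi}\Bigr)^{\rho_0}+\Bigl(\frac{2kb}{n\xi}\Bigr)^{\rho_0/\varepsilon}.$$

Each term is $O(n^{-\rho_0})$ times a product of weights of the chosen coordinates. On the three blocks, the weights are $0,\ 2^{\rho_0},\ (1-\beta)^{-\rho_0}$ for the first term, and $0,\ 1,\ (1-\beta)^{-\rho_0/\varepsilon}$ for the second. In both cases the average weight is at most $1$, by the choice of $d_1,d_2$ and the inequality $y^\varepsilon-1\le\varepsilon(y-1)$. By Maclaurin's inequality, the expected product over a random $t$-subset is also at most $1$. $\square$

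### 6.2 Arbitrary partitions of the Euclidean space

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. An *$s$-perturbation* of $x$ is $e^{-s}x+\sqrt{1-e^{-2s}}\,g$ with $g\sim\gamma$. Let $\mathsf N_sf(x)$ be the mean of $f$ over such a perturbation. This is the Ornstein–Uhlenbeck semigroup, and its generator $\mathcal L$ satisfies $\int f\,\mathcal Lh\,d\gamma=-\int\langle\nabla f,\nabla h\rangle\,d\gamma$.

As in [MNP07, AR16], we use hypercontractivity [Nel73]: two $\alpha$-correlated standard Gaussian vectors, with $0\le\alpha<1$, both lie in a set $U$ with probability at most $\gamma(U)^{2/(1+\alpha)}$. We also need the following inequality, which we prove by the standard method of monotonicity along the semigroup [BGL14].

**Lemma 6.1.** *Let $s_1,s_2>0$, $A>1$ and $0<\sigma\le\frac{A-1}A\cdot\frac{4s_1s_2}{(s_1+s_2)^2}$. Every set $U$ of positive measure satisfies*
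$$\int(\mathsf N_{s_1}1_U)^A\,(\mathsf N_{s_2}1_U)^{-\sigma}\,d\gamma\le\gamma(U).$$

*Proof.* First let $f\le2$ be smooth and bounded below by a positive constant, with bounded derivatives. For $t\in[0,1]$, put
$$\Psi_t=(\mathsf N_{ts_1}f)^A(\mathsf N_{ts_2}f)^{-\sigma},\qquad u=\nabla\ln\mathsf N_{ts_1}f,\qquad v=\nabla\ln\mathsf N_{ts_2}f.$$
Integration by parts gives
$$\frac d{dt}\int\Psi_t\,d\gamma=-\int\Psi_t\Bigl(A(A-1)s_1\|u\|^2-A\sigma(s_1+s_2)\langle u,v\rangle+\sigma(\sigma+1)s_2\|v\|^2\Bigr)d\gamma.$$
The quadratic form is nonnegative, because $A\sigma(s_1+s_2)^2\le4(A-1)(\sigma+1)s_1s_2$. Hence $\int\Psi_1\,d\gamma\le\int f^{A-\sigma}d\gamma$.

Now let $f\to1_U$ almost everywhere, and note that $A>\sigma$. Fatou's lemma on the left and bounded convergence on the right finish the proof. $\square$

*Proof of Theorem 6.2.* Choose $c_1>c$ with $\rho_0=\frac{1+w}{2c_1^2}>\rho$. For a small constant $s$, put
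$$s_0=s/c_1^2,\qquad s_1=(1-w)s,\qquad s_2=(1+w)s.$$
We have $1-w\ge1/c$, so $s_0<s_1$. Also $4s_1s_2/(s_1+s_2)^2=1-w^2$.

Draw a center $o\sim\gamma$. The outer points are independent $s_2$-perturbations of $o$. For each $i$, take an independent $(s_1-s_0)$-perturbation of $o$, and let $p_i$ and $q_i$ be two independent $s_0$-perturbations of it.

The squared distance from $q_i$ to $p_i$ concentrates around $2d(1-e^{-2s_0})$, and that from $q_i$ to an outer point around $2d(1-e^{-2s})$. For small $s$, the ratio of the second to the first exceeds $c^2$. So, after scaling to match $r$, the dataset is proper with high probability when $d$ is a large multiple of $\log n$. If $w=0$, then with high probability $p_j$ is also far from $q_i$ for all $j\ne i$, and we include this in being proper.

Fix the tree and a depth. For each node $U$ at this depth, let
$$b_U=\mathsf N_{s_1}1_U(o),\qquad\xi_U=\mathsf N_{s_2}1_U(o).$$
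Given $o$, the query $q_1$ lies in $U$ with probability $b_U$. Nodes of measure zero can be ignored. We bound the two terms of (6.1) separately.

*The near neighbor.* Given $o$, the points $p_1$ and $q_1$ are identically distributed spherical Gaussians with correlation
$$\alpha=1-\frac{1-e^{-2s_0}}{1-e^{-2s_1}}\le1-\frac{s_0}{s_1}.$$
So both lie in $U$ with probability at most $b_U^A$, where $A=2/(1+\alpha)$. We have
$$\frac{A-1}A(1-w^2)\ge\frac{s_0}{2s_1}(1-w^2)=\rho_0.$$
By Lemma 6.1, the first term of (6.1) contributes at most
$$\mathrm E_o\sum_Ub_U^A\Bigl(\frac2{n\xi_U}\Bigr)^{\rho_0}\le\Bigl(\frac2n\Bigr)^{\rho_0}\sum_U\gamma(U)=O(n^{-\rho_0}).$$

*The other inner points.* If $w=0$, these are far and contribute nothing. Otherwise, put $\theta=1/c$ and $\sigma=\frac\theta{1+\theta}(1-w^2)$. Then
$$\sigma\ge\theta(1-w^2-\theta)=\theta(1-\varepsilon)+1/c^2.$$
Bound the second minimum in (6.1) by the geometric mean of its entries with weights $1-\theta,\ \theta-\sigma,\ \sigma$. By Lemma 6.1 with $A=1+\theta$, its contribution is at most
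$$k^\theta\Bigl(\frac2n\Bigr)^\sigma\,\mathrm E_o\sum_Ub_U^{1+\theta}\xi_U^{-\sigma}\le k^\theta\Bigl(\frac2n\Bigr)^\sigma=O(n^{-1/c^2}).$$
Since $\rho_0\le1/c^2$, this is $O(n^{-\rho_0})$. $\square$

## A Proof of Lemma 4.1

All sums range over the support of $a$. We may assume that $\xi_j>0$ there, since otherwise the left side is infinite.

Fix $\lambda\ge0$. Apply $\ln y\ge1-1/y$ with $y=\frac{a_j}{(a_j+\lambda)\xi_j}$, multiply by $a_j$, and sum. This gives
$$\mathrm{KL}(a\|\xi)\ge\sum_ja_j\ln(a_j+\lambda)+1-\sum_ja_j\xi_j-\lambda.$$
It is therefore enough to find $\lambda\ge0$ such that
$$\sum_ja_j\,g(a_j)\ge\lambda,\qquad\text{where }g(t)=\ln(t+\lambda)-\frac{\ln t}{\ln4}.\tag{A.1}$$
Since $\ln4<2$, the function $g$ is decreasing on $(0,\lambda]$. Let $u=\max_ja_j$.

- If $u\le1/2$, take $\lambda=1/2$. Then every $g(a_j)\ge g(1/2)=1/2$.
- If $u=1$, take $\lambda=0$. Both sides of (A.1) vanish.
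- Otherwise, let $v=1-u$ and take $\lambda=\sqrt{uv}\ge v$.

In the last case, every entry other than the largest is at most $v$. So the left side of (A.1) is at least $u\,g(u)+v\,g(v)$. Put $w=2\sqrt{uv}$ and $h=-u\ln u-v\ln v$. Using $u+\lambda=\sqrt{u(1+w)}$ and $v+\lambda=\sqrt{v(1+w)}$, we find
$$2\bigl(u\,g(u)+v\,g(v)-\lambda\bigr)=\Bigl(\frac1{\ln2}-1\Bigr)h+\ln(1+w)-w=:\Delta(w).$$

Regard $h$ as a function of $w\in[0,1]$. Then $\Delta(0)=\Delta(1)=0$. Write $u=(1+\tanh y)/2$ with $y>0$, so that $w=1/\cosh y$ and $dh/dw=y/\sinh y$. This gives
$$\Delta'(w)=\frac w{1+w}\left(\Bigl(\frac1{\ln2}-1\Bigr)\,y\coth\frac y2-1\right).$$
The function $y\coth(y/2)$ increases with $y$, and so decreases with $w$. Thus $\Delta'$ can change sign only once, from positive to negative. Since $\Delta$ vanishes at both endpoints, it is nonnegative on $[0,1]$, which proves (A.1). $\square$
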